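# Accelerating First-Order Surrogate Methods under Feasibility and Descent Safeguards

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much a majorization-minimization map can be accelerated when the points at which it is evaluated must be nearly feasible, or must not raise the objective much. We give two answers for convex problems. First, when these points must be feasible, plain iteration of the map is exactly minimax optimal among deterministic black-box schemes, with error $LR^2/(4n)$. Second, when they may lie at distance $w$ from the feasible set, the best possible speed-up is of order $\min\{n,\exp(\Theta(wn^{3/2}/R))\}$. The same law governs descent safeguards for non-smooth unconstrained problems. The upper bound is attained by a new extrapolation scheme.

## 1. Introduction

A majorization-minimization step builds an upper model of the objective around an *anchor* and returns the minimizer of that model. Mairal (2013) analyzed such steps for first-order surrogates, whose approximation error has an $L$-Lipschitz gradient. Consider a convex problem, $L$-strongly convex surrogates, and an initial distance $R$ to a solution. Anchoring at the last iterate gives the error $LR^2/(2n)$ after $n$ steps (his Proposition 2.3). Anchoring at an extrapolated point, as in Nesterov (2004) and Beck & Teboulle (2009), gives $2LR^2/(n+2)^2$ (his Proposition 5.1).

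The second result has a tacit requirement. Mairal states his key lemma for anchors in the feasible set, and extrapolated anchors may leave that set. His proof is unaffected when surrogates are available everywhere, but an EM step, for example, is usually defined only on the parameter space. Generic accelerators, which see only the update map and the objective, are run with safeguards (Varadhan & Roland, 2008; Henderson & Varadhan, 2019). An extrapolation is shortened or dropped when it is infeasible or when it raises the objective too much.

Our goal is to determine what these safeguards cost. We obtain:

- the exact minimax error with feasible anchors, which shows that neither rate of Mairal's Proposition 5.1 survives this restriction;
- a lower bound for every positive tolerance, for both kinds of safeguard;
- a scheme that matches this bound up to universal constants, in the prefactor and in the exponent.

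In particular, the smallest tolerance that permits the error $O(LR^2/n^2)$ has order $Rn^{-3/2}\log n$. A tolerance of order $Rn^{-3/2}$ gains only a constant factor over plain iteration.

Known lower bounds for gradient and proximal oracles allow arbitrary queries and have order $LR^2/n^2$ (Nemirovski & Yudin, 1983; Jang et al., 2023). Feasible acceleration is possible when gradients and projections are available separately (Auslender & Teboulle, 2006; Bonettini et al., 2016), and Mai & Johansson (2020) use such access to keep Anderson extrapolation feasible. Acceleration with descending anchors is possible for smooth objectives (Nesterov et al., 2021). Our results show that these extra assumptions cannot simply be dropped. Other restrictions have been studied by Pang (2015), who projects on individual constraints, and Garber (2026), who considers weak proximal oracles. Jia et al. (2026) determine the number of evaluations per step needed to certify residuals in Anderson acceleration. We know of no earlier bound relating the tolerance of a safeguard to the optimal rate.

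## 2. Basic and Safeguarded Schemes

We minimize a convex function $f:\mathbb R^p\to\mathbb R$ over a closed convex set $\Theta$. The starting point $\theta_0\in\Theta$ is within distance $R$ of a minimizer $\theta^\star$, and $f^\star=f(\theta^\star)$. All norms are Euclidean. We use the majorant surrogates of Mairal (2013), with arbitrary anchors.

**Definition 2.1 (Surrogates).** For $\kappa\in\mathbb R^p$, let $\mathcal S_{L,\rho}(f,\kappa)$ be the set of $\rho$-strongly convex functions $g\ge f$ such that $h=g-f$ vanishes at $\kappa$ and has an $L$-Lipschitz gradient.

**Definition 2.2 (Black-Box Scheme).** A scheme is a deterministic procedure that knows $\theta_0$, the budget $n$ and the constants of the problem class.

- **Steps:** for $k=1,\dots,n$, it submits an anchor $\kappa_{k-1}$ and receives $\theta_k=\arg\min_\Theta g_k$, for some undisclosed $g_k\in\mathcal S_{L,L}(f,\kappa_{k-1})$.
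- **Probes:** at any time, it may ask for $f(y)$ and $\operatorname{dist}(y,\Theta)$ at any point $y$. The number of probes has an arbitrary finite bound, independent of the problem and its dimension.
- **Output:** it returns a point $\hat\theta\in\Theta$.

The *basic scheme* takes $\kappa_k=\theta_k$ and $\hat\theta=\theta_n$.

**Definition 2.3 (Safeguards).** We consider two settings.

- **Feasibility:** a scheme is *$w$-feasible* if it always ensures $\operatorname{dist}(\kappa_k,\Theta)\le w$.
- **Descent:** here $\Theta=\mathbb R^p$ and $f$ is $M$-Lipschitz, where $M\ge LR$. A scheme is *$\delta$-monotone* if it always ensures $f(\kappa_k)\le f(\theta_k)+\delta$. We then put $w=\delta/M$.

In either setting, $\operatorname{Err}(n,w)$ is the infimum over such schemes of the worst case of $f(\hat\theta)-f^\star$, over all dimensions, problems and surrogates.

**Theorem 2.1 (Cost of a Safeguard).** *There are universal constants $c,C>0$ such that, in both settings and for all $n\ge1$ and $w\ge0$,*
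$$
c\left(\frac{e^{-C\tau}}{n}+\frac1{n^2}\right)\le\frac{\operatorname{Err}(n,w)}{LR^2}\le C\left(\frac{e^{-c\tau}}{n}+\frac1{n^2}\right),\qquad \tau=\frac{wn^{3/2}}{R}.
$$

All proofs are in the supplementary material. Replacing $f$ by $f(\theta_0+R\,\cdot)/(LR^2)$ reduces everything to $\theta_0=0$ and $L=R=1$. We use this normalization wherever $L$ and $R$ are not displayed, and write $\partial_\Theta f$ for the subdifferential of $f$ plus the indicator of $\Theta$.

The upper bounds rest on the next lemma. Its second part sharpens Mairal's key lemma by the term in $s'$. Its third part links consecutive steps, even when their surrogates are unrelated.

**Lemma 2.1 (One Step).** *Let $\theta'$ minimize $g\in\mathcal S_{1,1}(f,\kappa)$ on $\Theta$. Put $G=\kappa-\theta'$ and $s'=-\nabla h(\theta')$.*

*(a) We have $s'\in\partial_\Theta f(\theta')$ and $\|s'\|\le\|G\|$.*

*(b) For all $y\in\Theta$,*
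$$
f(\theta')+\tfrac12\|s'\|^2-f(y)\le\tfrac12\|y-\kappa\|^2-\tfrac12\|y-\theta'\|^2=\langle G,\theta'-y\rangle+\tfrac12\|G\|^2 .
$$

*(c) If $\kappa=\theta-td$ with $t\ge0$, $\theta\in\Theta$ and $s\in\partial_\Theta f(\theta)$, then*
$$\|G\|^2\le\|s\|^2+\tfrac{t}{1+t}\|G-d\|^2 .$$

**Proposition 2.1 (Analysis of the Basic Scheme).** *The basic scheme satisfies $f(\theta_n)-f^\star\le LR^2/(4n)$. With surrogates in $\mathcal S_{L,L+\mu}$, it satisfies $\|\theta_n-\theta^\star\|\le(L/(L+\mu))^nR$.*

The constant $1/4$ is known for proximal point and proximal gradient steps (Taylor et al., 2017; Teboulle & Vaisbourd, 2023). Like the latter work, our proof uses the monotonicity of subgradient norms.

## 3. Lower Bounds

### 3.1. A Hard Cone

Let $\mathbf e_1,\dots,\mathbf e_N$ be the canonical basis of $\mathbb R^N$, with $N\ge2$. Let $V_k$ be the span of its first $k$ vectors, with $V_0=\{0\}$ and $V_k=\mathbb R^N$ for $k\ge N$. Given $\eta\in(0,1)$, put $\sigma=\sqrt{1-\eta^2}$ and
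$$
u_1=\mathbf e_1,\qquad u_j=\eta u_{j-1}+\sigma\mathbf e_j .
$$
Then $\langle u_i,u_j\rangle=\eta^{|i-j|}$. The dual basis is
$$
a_1=\mathbf e_1-\frac\eta\sigma\mathbf e_2,\qquad a_j=\frac{\mathbf e_j-\eta\mathbf e_{j+1}}\sigma\quad(j\ge2),\qquad\text{where }\mathbf e_{N+1}=0 .
$$
For $\ell>0$ and $\beta\in(0,1]$, define the translated cone
$$
K=\{x:\langle a_j,x\rangle\le b_j\text{ for all }j\},\qquad b_j=\ell\beta^{j-1},
$$
and let $\Pi$ be the projection on $K$. A feasible point may advance by at most $b_j$ along each $u_j$. These directions are nearly parallel, but they have to be discovered in order.

**Lemma 3.1 (Speed of Discovery).** *Let $x\in V_k$ and $y=\beta x+\ell\mathbf e_1$.*

*(a) If $x\in K$, then $\Pi(y)\in V_{k+1}$.*

*(b) If $\beta=1$ and $N(1-\eta)^2\le2$, then $\Pi(y)\in V_{k'}$, where*
$$k'=k+1+\left\lceil\frac{2\operatorname{dist}(x,K)}{\sigma\ell}\right\rceil .$$

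Each further direction thus costs an infeasibility of order $\sigma\ell$. The choices $\ell\approx1/n$ and $\sigma\approx n^{-1/2}$ explain the exponent $3/2$.

### 3.2. Minimax Analysis

**Proposition 3.1 (Exact Optimality of the Basic Scheme).** *For $0$-feasible schemes and every $n\ge1$,*
$$\operatorname{Err}(n,0)=\frac{LR^2}{4n}.$$
*For $\mu$-strongly convex objectives and surrogates in $\mathcal S_{L,L+\mu}$, the minimax value of $\|\hat\theta-\theta^\star\|$ over $0$-feasible schemes is exactly $(L/(L+\mu))^nR$.*

The hard problem for the first claim is a linear program, and each step is an ordinary projected gradient step. The obstruction therefore does not come from unusual surrogates.

**Proposition 3.2 (Positive Tolerance).** *In both settings of Definition 2.3,*
$$
\operatorname{Err}(n,w)\ge\frac{LR^2}{8n}\max\left\{\frac1n,\ e^{-24-192\tau}\right\}.
$$
*Moreover, fix any $\Gamma\ge0$. Suppose that a scheme keeps $f(\kappa_k)\le f(\theta_0)+\Gamma$ on all unconstrained Lipschitz convex problems. Then its error is at least $e^{-24}LR^2/(8n)$ on one of them.*

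The last claim also covers tests that compare each anchor with the previous anchor, such as that of Henderson & Varadhan (2019), for any fixed tolerance.

## 4. Clipped Scheme

We now design a scheme that meets the lower bound. Given the current point $\theta$, define the violation
$$
v(y)=\operatorname{dist}(y,\Theta)\quad\text{or}\quad v(y)=\frac{f(y)-f(\theta)}M,
$$
according to the setting. It is convex, $1$-Lipschitz and zero at $\theta$. A proposed anchor $y$ is accepted if $v(y)\le w$, and the step is called *full*. Otherwise, bisection finds an anchor on the segment $[\theta,y]$ with violation in $[w/2,w]$, and the step is called *clipped*.

---

**Algorithm 1: Clipped Scheme** (with $L=R=1$)

**Input:** $\theta_0$; $w>0$; integers $n,J\ge1$.

Set $\nu=5\sqrt J/n$, $\ \bar P=160J^2/n^2$ and $\varepsilon=2\bar P+2^{-J}\nu$.

**Stage 1.** Take $n+1$ basic steps. Set $\theta\leftarrow\theta_{n+1}$, $d\leftarrow\theta_n-\theta_{n+1}$ and $m\leftarrow2$.

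**Stage 2.** Repeat $n$ times:

1. While $m\|d\|<\nu$ and $m<2^{J+1}$, double $m$.
2. Propose $\kappa=\theta-td$ with $t=m-1$. If necessary, clip by reducing $t$.
3. Submit $\kappa$, receive $\theta'$, and put $G=\kappa-\theta'$.
4. With $\alpha=\dfrac{t+1}{4m^2+t+1}$, set $d\leftarrow d+\alpha(G-d)$ and $\theta\leftarrow\theta'$.

**Stage 3.** Let $\theta$ be the best iterate so far. Set $z\leftarrow\theta_0$ and $A\leftarrow\max\{1,1/\varepsilon\}$. Repeat $n$ times:

1. Propose $\kappa=(A\theta+\gamma z)/(A+\gamma)$ with $\gamma=\sqrt{A/2}$. If necessary, clip by reducing $\gamma$.
2. Submit $\kappa$, receive $\theta'$, and put $G=\kappa-\theta'$.
3. Set $z\leftarrow z-\gamma G$, $A\leftarrow A+\gamma$ and $\theta\leftarrow\theta'$.

**Output:** $\theta$.

---

Stage 3 is Nesterov's method with variable weights. Its usual potential bounds the number of clipped steps by a multiple of the initial error divided by $w^2$. At our tolerances, this is useful only once the error is close to $1/n^2$.

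Stage 2 bridges the gap from $1/n$. It extrapolates along an average $d$ of past residuals, and charges clipped steps to a potential that is small from the start. Let $s\in\partial_\Theta f(\theta)$ be given by Lemma 2.1, and define
$$
\begin{aligned}
\xi(\theta,d)&=\sup_{y\in\Theta}\,[f(\theta)-f(y)+\langle d,y-\theta\rangle]\ \ge0,\\
B&=\tfrac12\|s\|^2+2m^2\|d\|^2+6\nu^2(J+1-\log_2m)\ \ge0,\\
P&=\xi(\theta,d)+B,\qquad E=f(\theta)-f^\star+B .
\end{aligned}
$$
Adding a linearization error to the squared norm of an aggregate direction is an idea from bundle methods (Kiwiel, 1983). Here, the weight $\alpha$ makes this sum decrease while the point moves, whatever length the safeguard accepts.

**Lemma 4.1 (Two Potentials).** *Stage 2 starts with $P\le\bar P$, and doubling $m$ increases neither $P$ nor $E$. Lines 2–4 change them into values $P'$ and $E'$ with*
$$
P'\le P-\tfrac14\|G-d\|^2,\qquad E'\le E-\tfrac{t+1}2\|d\|^2 .
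$$

**Proposition 4.1 (Analysis of the Clipped Scheme).** *Let $\tau=wn^{3/2}/R$ and assume $1\le J\le\min\{\tau/4000,\ \log_2(2n)\}$. In both settings, Algorithm 1 respects the safeguard and uses $3n+1$ steps, with $O(\log 2n)$ probes per step. Its output satisfies*
$$
f(\hat\theta)-f^\star\le1000\,J^22^{-J}\,\frac{LR^2}n .
$$
*If also $2^J\ge n$, then $f(\hat\theta)-f^\star\le96LR^2/n^2$.*

## 5. Conclusion

Black-box acceleration of a surrogate method requires anchors that are infeasible or uphill, and we have determined by how much. With feasible anchors, Mairal's bound $LR^2/(2n)$ can be improved by a factor of two and no more. With a positive tolerance, the attainable speed-up grows exponentially in $wn^{3/2}/R$ until it reaches Nesterov's rate.

The lower bounds concern deterministic schemes in high dimension that cannot project on $\Theta$ or inspect the surrogate. The upper bound assumes majorant surrogates and known constants. Its numerical factors are not optimized, and we have not tested the scheme experimentally.

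## References

Auslender, A. and Teboulle, M. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16(3), 2006.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1), 2009.

Bonettini, S., Porta, F., and Ruggiero, V. A variable metric forward-backward method with extrapolation. *SIAM J. Sci. Comput.*, 38(4), 2016.

Garber, D. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

Henderson, N. C. and Varadhan, R. Damped Anderson acceleration with restarts and monotonicity control for accelerating EM and EM-like algorithms. *J. Comput. Graph. Stat.*, 28(4), 2019.

Jang, U., Das Gupta, S., and Ryu, E. K. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

Jia, Z., Shehu, Y., and Yao, Y. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.

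Kiwiel, K. C. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.*, 27, 1983.

Mai, V. V. and Johansson, M. Anderson acceleration of proximal gradient methods. In *ICML*, 2020.

Mairal, J. Optimization with first-order surrogate functions. In *ICML*, 2013.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Nesterov, Y., Gasnikov, A., Guminov, S., and Dvurechensky, P. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 36(4), 2021.

Pang, C. H. J. First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247, 2015.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27(3), 2017.

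Teboulle, M. and Vaisbourd, Y. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.*, 201, 2023.

Varadhan, R. and Roland, C. Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scand. J. Stat.*, 35(2), 2008.

---

# Supplementary Material

**Outline.** Appendix A gives two tools for the lower bounds. Appendix B proves the results of the paper, ending with Theorem 2.1. Throughout, $\theta_0=0$ and $L=R=1$, so that $M\ge1$.

## A. Auxiliary Results

Let $Q$ be the Gram matrix of $a_1,\dots,a_N$. The matrix $\sigma^2Q$ is tridiagonal, with diagonal $(1,1+\eta^2,\dots,1+\eta^2,1)$ and off-diagonal entries $-\eta$. Hence, for every nonempty interval $I\subseteq\{1,\dots,N\}$,
$$
\sum_{i\in I}Q_{ij}>0\ \text{ for all }j\in I,\qquad\Big\|\sum_{i\in I}a_i\Big\|^2\le\frac{|I|(1-\eta)^2+2\eta}{\sigma^2}.\tag{1}
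$$

The first tool is analogous to the pooling rule of isotonic regression.

**Lemma A.1 (Interval Criterion).** *Suppose that $\sum_{i\in I}\langle a_i,y\rangle\le\sum_{i\in I}b_i$ for every interval $I$ with $\max I\ge k$. Then $y-\Pi(y)\in V_k$.*

*Proof.* The optimality conditions give $y-\Pi(y)=\sum_j\lambda_ja_j$ with $\lambda\ge0$, where $\langle a_j,\Pi(y)\rangle=b_j$ whenever $\lambda_j>0$. We may assume $\lambda\ne0$. Let $I$ be the last maximal interval on which $\lambda$ is positive. Since $Q$ is tridiagonal, (1) gives
$$
\sum_{i\in I}(\langle a_i,y\rangle-b_i)=\sum_{j\in I}\lambda_j\sum_{i\in I}Q_{ij}>0 .
$$
Thus $\max I<k$. The claim follows because $a_j\in V_{j+1}$. ∎

The second tool is the resisting oracle of Nemirovski & Yudin (1983), adapted to our model.

**Lemma A.2 (Hidden Coordinates).** *Let $\phi:\mathbb R^N\to\mathbb R$ be convex, let $X\ni0$ be closed and convex, and let $\mu\ge0$. Put*
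$$
\operatorname{prox}(x)=\arg\min_{y\in X}\ \phi(y)+\tfrac\mu2\|y\|^2+\tfrac12\|y-x\|^2 .
$$
*Suppose that $\chi:\mathbb R^N\to\mathbb N$ satisfies $\operatorname{prox}(x)\in V_{k+\chi(x)}$ whenever $x\in V_k$. For every scheme, there is a matrix $U\in\mathbb R^{p\times N}$ with orthonormal columns such that the run on*
$$
f(\theta)=\phi(U^\top\theta)+\tfrac\mu2\|\theta\|^2,\qquad\Theta=\{\theta:U^\top\theta\in X\},\qquad g_k=f+\tfrac12\|\cdot-\kappa_{k-1}\|^2
$$
*ends with $U^\top\hat\theta\in V_{\bar k}$, where $\bar k=\sum_{k=0}^{n-1}\chi(U^\top\kappa_k)$.*

*Proof.* Take $p$ larger than $N+n+1$ plus the number of probes. We fix the columns of $U$ in order during the run. Each new column is chosen orthogonal to the earlier columns and to all points submitted so far.

Suppose that $k$ columns are fixed when a point $y$ is submitted. Then $x=U^\top y$ is already determined and lies in $V_k$. A probe is answered from $x$ and $\|y\|$, because $\operatorname{dist}(y,\Theta)=\operatorname{dist}(x,X)$. The answer to an anchor is
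$$U\operatorname{prox}(x)+\frac{y-Ux}{1+\mu},$$
which requires at most $\chi(x)$ new columns. At the end, choose the remaining columns orthogonal to $\hat\theta$ as well. ∎

These surrogates belong to $\mathcal S_{1,1+\mu}(f,\kappa_{k-1})$. If $x^\star$ solves the problem in $\mathbb R^N$, then $Ux^\star$ solves the lifted problem and has the same norm.

## B. Proofs of the Main Results

### B.1. Proof of Lemma 2.1

Both $f$ and $g$ are convex and $h$ is differentiable, so comparing directional derivatives gives $\partial_\Theta g=\partial_\Theta f+\nabla h$. Also $\nabla h(\kappa)=0$, since $\kappa$ minimizes $h$. Part (a) follows from $0\in\partial_\Theta g(\theta')$ and the Lipschitz continuity of $\nabla h$.

Smoothness gives $0\le h(\theta'+s')\le h(\theta')-\frac12\|s'\|^2$ and $h(y)\le\frac12\|y-\kappa\|^2$. Inserting these bounds in the strong convexity inequality $g(\theta')+\frac12\|y-\theta'\|^2\le g(y)$ proves (b).

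For (c), note that $s+\nabla h(\theta)\in\partial_\Theta g(\theta)$. Strong monotonicity of $\partial_\Theta g$ yields
$$
\|G+td\|=\|\theta-\theta'\|\le\|s+\nabla h(\theta)\|\le\|s\|+t\|d\| .
$$
The square of the left side equals $(1+t)(\|G\|^2+t\|d\|^2)-t\|G-d\|^2$. The square of the right side is at most $(1+t)(\|s\|^2+t\|d\|^2)$. Dividing by $1+t$ proves (c). ∎

### B.2. Proof of Proposition 2.1

**Convex case.** Let $G_k$ and $s_k$ be the vectors of Lemma 2.1 at step $k$. Put $\Delta_k=f(\theta_k)-f^\star$, $r_k=\|\theta_k-\theta^\star\|$ and $F_k=\Delta_k+\frac12\|s_k\|^2$. Parts (a) and (c), with $t=0$, give $\|s_{k+1}\|\le\|G_{k+1}\|\le\|s_k\|$. For $1\le k<n$, part (b) with $y=\theta_k$ then gives
$$
F_{k+1}\le F_k-\tfrac12\|s_k\|^2-\tfrac12\|G_{k+1}\|^2\le F_k-\|s_n\|^2 .
$$
Hence $F_k\ge\Delta_n+(n-k+\frac12)\|s_n\|^2$. Part (b) with $y=\theta^\star$ gives $F_k\le\frac12(r_{k-1}^2-r_k^2)$. Summing over $k$,
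$$
n\Delta_n+\tfrac{n^2}2\|s_n\|^2+\tfrac12r_n^2\le\tfrac12 .\tag{2}
$$
The last two terms on the left total at least $n\|s_n\|r_n\ge n\Delta_n$. Thus $\Delta_n\le1/(4n)$.

**Strongly convex case.** At any step, $\nabla h(\theta^\star)\in\partial_\Theta g(\theta^\star)$. Therefore $(1+\mu)\|\theta'-\theta^\star\|\le\|\nabla h(\theta^\star)\|\le\|\kappa-\theta^\star\|$. ∎

### B.3. Proof of Lemma 3.1

We have $y\in V_{k+1}$ and $\langle a_j,x\rangle=0$ for $j>k$. Moreover, $\langle a_j,\mathbf e_1\rangle$ is $1$ for $j=1$ and $0$ otherwise. It suffices to check the criterion of Lemma A.1.

**Part (a).** Let $I$ be an interval with $\max I\ge k+1$. Since $\beta b_j=b_{j+1}$ and $\ell=b_1$,
$$
\sum_{j\in I}\langle a_j,y\rangle\le b_1\mathbf 1_{\{1\in I\}}+\sum_{j\in I,\ j\le k}b_{j+1}\le\sum_{j\in I}b_j .
$$

**Part (b).** Let $\max I\ge k'$. If $\min I\ge k+2$, the sum to be bounded is zero. Otherwise, $I'=I\cap\{1,\dots,k\}$ satisfies $|I|\ge|I'|+k'-k$. By (1), $\|\sum_{j\in I'}a_j\|\le2/\sigma$. Comparing $x$ with $\Pi(x)$ gives
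$$
\sum_{j\in I}\langle a_j,y\rangle\le\ell+\ell|I'|+\frac{2\operatorname{dist}(x,K)}\sigma\le\ell|I| .\qquad∎
$$

### B.4. Proof of Proposition 3.1

Proposition 2.1 gives the upper bounds. For the lower bounds, we apply Lemma A.2 with $X=K$. In both cases below, $\operatorname{prox}(x)=\Pi(\beta x+\ell\mathbf e_1)$. By Lemma 3.1(a), we may take $\chi=1$ on $K$ and $\chi=N$ elsewhere. The output of a $0$-feasible scheme then satisfies $\hat x=U^\top\hat\theta\in K\cap V_n$.

**Convex case.** Take $\mu=0$, $\beta=1$ and $\phi(x)=-\ell x_1$. Since $x=\sum_j\langle a_j,x\rangle u_j$, we have $x_1=\sum_j\eta^{j-1}\langle a_j,x\rangle$. The minimizer on $K$ is therefore $x^\star=\ell\sum_ju_j$, and
$$
\phi(x)-\phi(x^\star)=\ell\sum_{j=1}^N\eta^{j-1}(\ell-\langle a_j,x\rangle).\tag{3}
$$
Choose $N=2n$ and $\ell=1/(2n)$, so that $\|x^\star\|\le1$. By (3), the error is at least $n\ell^2\eta^{2n}$. This tends to $1/(4n)$ as $\eta\to1$.

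**Strongly convex case.** Take $\phi(x)=-\mu x_1$, $\beta=1/(1+\mu)$ and $\ell=1-\beta$. The minimizer is $x^\star=\Pi(\mathbf e_1)$, whose norm is at most $1$ because $0\in K$. Since $\hat x_1\le\sum_{j\le n}b_j=1-\beta^n$,
$$\|\hat\theta-\theta^\star\|\ge\|\hat x-x^\star\|\ge\beta^n-\operatorname{dist}(\mathbf e_1,K).$$
As $\eta\to1$, the feasible point $\sum_jb_ju_j$ tends to $(1-\beta^N)\mathbf e_1$. Letting $\eta\to1$ and then $N\to\infty$ completes the proof. ∎

### B.5. Proof of Proposition 3.2

**The bound $1/(8n^2)$.** This part is classical, and we include it because our model allows probes. Take $N=2n$, $b=N^{-3/2}$, $X=\mathbb R^N$, $\mu=0$ and
$$
\phi(x)=b\max\Big\{0,\ \max_j\big[(N+1-j)b-x_j\big]\Big\}.
$$
This function is $1$-Lipschitz. It vanishes at the point with coordinates $(N+1-j)b$, whose norm is at most $1$.

We have $\operatorname{prox}(x)=x+b\pi$, where $\pi\ge0$, $\sum_j\pi_j\le1$, and $\pi$ is supported on the brackets that are maximal at $\operatorname{prox}(x)$. Let $x\in V_k$. If $\pi_j>0$ for some $j\ge k+2$, then bracket $j$ is smaller than $(N-k-1)b$, whereas bracket $k+1$ is at least that large. This is impossible, so Lemma A.2 applies with $\chi=1$. Finally, $\phi\ge nb^2=1/(8n^2)$ on $V_n$.

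**Choice of parameters.** Put $H=3+24\tau$. It remains to prove the bound $e^{-8H}/(8n)$. If $2H^2>n$, then $e^{8H}\ge n$ and the first part suffices. Assume $2H^2\le n$, and use the cone $K$ with
$$
N=4n,\qquad\beta=1,\qquad\eta=1-\frac Hn,\qquad\ell=\frac{\sqrt{H/8}}n,\qquad\phi(x)=-\ell x_1 .
$$
Then $\eta\ge1/2$, $N(1-\eta)^2\le2$ and $\sigma^2\ge H/n$. Consequently,
$$
\|x^\star\|^2\le\frac{2N\ell^2}{1-\eta}=1,\qquad\phi(0)-\phi(x^\star)\le\frac1{8n},\qquad\sigma\ell\ge\frac H{\sqrt8\,n^{3/2}},\qquad\ell\le\frac\ell\sigma\le\frac14 .
$$
In both settings, we apply Lemma A.2 with $\mu=0$ and $\chi(x)=1+\lceil2\operatorname{dist}(x,K)/(\sigma\ell)\rceil$. Write $\omega_k=\operatorname{dist}(U^\top\kappa_k,K)$. If
$$
\sum_{k=0}^{n-1}\omega_k\le\frac H{6\sqrt n},\tag{4}
$$
then $\bar k\le2n+\frac{\sqrt8}3n\le3n$, so that $\hat x=U^\top\hat\theta\in V_{3n}$. At $\hat x$, the terms $j>3n$ of (3) then total at least
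$$
n\ell^2\eta^{4n}\ge\frac{e^{-8H}}{8n},\tag{5}
$$
where we used $1-x\ge e^{-2x}$ on $[0,1/2]$.

**Feasibility safeguard.** Take $X=K$. Lemma 3.1(b) justifies the choice of $\chi$. We have $\sum_k\omega_k\le nw=\tau/\sqrt n$, so (4) holds. The other terms of (3) are nonnegative because $\hat x\in K$. Hence (5) bounds the error from below.

**Descent safeguard.** Take $X=\mathbb R^N$ and replace $\phi$ by
$$\psi=\phi+\tfrac{3M}4\operatorname{dist}(\cdot,K).$$
Since $\ell\le M/4$, this function is $M$-Lipschitz and satisfies
$$
\psi(x)\ge\phi(\Pi(x))+\tfrac M2\operatorname{dist}(x,K).\tag{6}
$$
Its minimizer is thus still $x^\star$. Its proximal point at $x$ lies on the segment from $y=x+\ell\mathbf e_1$ to $\Pi(y)$, so the same $\chi$ is valid.

We have $f(\theta_{k+1})\le f(\kappa_k)\le f(\theta_k)+\delta$, hence $f(\kappa_k)-f^\star\le1/(8n)+n\delta$ for $k<n$. By (6) and $nw=\tau/\sqrt n\le1/24$,
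$$\omega_k\le\frac1{4n}+2nw\le\frac12\le\frac M2 .$$
Use $\Pi(U^\top\kappa_k)$ as a competitor in the proximal problem. With (6), this gives
$$
f(\theta_{k+1})\le f(\kappa_k)-\tfrac M2\omega_k+\tfrac12\omega_k^2\le f(\theta_k)+\delta-\tfrac M4\omega_k .
$$
Summing yields $\sum_k\omega_k\le1/(2n)+4\tau/\sqrt n$, which implies (4).

The point $\hat x$ may now lie outside $K$. However,
$$\sum_{j\le3n}\eta^{j-1}a_j=\mathbf e_1-\frac{\eta^{3n}}\sigma\mathbf e_{3n+1}$$
has norm at most $1/\sigma$. Comparing $\hat x$ with $\Pi(\hat x)$ shows that the terms $j\le3n$ of (3) total at least $-(\ell/\sigma)\operatorname{dist}(\hat x,K)$. The penalty in $\psi$ outweighs this amount, so (5) again bounds the error from below.

**Anchors in a level set.** Use $\psi$ with $H=3$; for $n<18$, the first part already suffices. If $f(\kappa_k)\le f(\theta_0)+\Gamma$, then (6) gives $\omega_k\le2(\Gamma+1)/M$. Thus (4) holds when $M$ is large enough, and we conclude as above. ∎

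### B.6. Proof of Lemma 4.1

**Initialization and doubling.** At the start, $\|d\|=\|G_{n+1}\|\le\|s_n\|\le1/n$ by (2). Lemma 2.1(b) gives $\xi(\theta,d)+\frac12\|s\|^2\le\frac12\|d\|^2$. Hence $P\le9/n^2+6J\nu^2\le\bar P$. A doubling adds $6m^2\|d\|^2<6\nu^2$ to the second term of $B$ and removes $6\nu^2$ from the third.

**Preliminaries for one step.** Put $T=t+1$, $D=G-d$ and $q=\frac12\|G\|^2-\frac12\|s'\|^2$. Then $\theta'-\theta=-Td-D$ and $d'=d+\alpha D$. Since $1\le T\le m$ and $m\ge2$,
$$
4m^2\alpha=(1-\alpha)T,\qquad\alpha\le\tfrac18,\qquad4m^2\alpha^2\le\alpha T\le\tfrac14 .
$$
Expanding $\|d'\|^2$ and using Lemma 2.1(c), we get
$$
q+B'-B\le(1-\alpha)T\langle d,D\rangle+\Big(\frac58-\frac1{2T}\Big)\|D\|^2 .\tag{7}
$$
Lemma 2.1(b) also gives
$$
\xi(\theta',G)\le q,\qquad f(\theta')-f(\theta)\le\langle G,\theta'-\theta\rangle+q .\tag{8}
$$

**Decrease of $P$.** By the definition of $\xi$ and (8),
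$$
\begin{aligned}
\xi(\theta',d)&=\xi(\theta,d)+f(\theta')-f(\theta)-\langle d,\theta'-\theta\rangle\\
&\le\xi(\theta,d)-T\langle d,D\rangle-\|D\|^2+q .
\end{aligned}
$$
The function $\xi$ is nonnegative and convex in its second argument, and $d'=(1-\alpha)d+\alpha G$. Therefore
$$
\xi(\theta',d')\le\xi(\theta,d)-(1-\alpha)\big(T\langle d,D\rangle+\|D\|^2\big)+q .
$$
Adding (7) cancels the inner products and leaves
$$P'-P\le-\big(\tfrac38-\alpha\big)\|D\|^2\le-\tfrac14\|D\|^2 .$$

**Decrease of $E$.** Combining (7) with the second inequality of (8),
$$
E'-E\le-T\|d\|^2-(1+\alpha T)\langle d,D\rangle-\Big(\frac38+\frac1{2T}\Big)\|D\|^2 .
$$
The claim follows from $1+\alpha T\le5/4$ and
$$
\frac T2\|d\|^2+\Big(\frac38+\frac1{2T}\Big)\|D\|^2\ge\sqrt{\frac{3T}4+1}\,\|d\|\|D\|\ge\frac54\|d\|\|D\| .\qquad∎
$$

### B.7. Proof of Proposition 4.1

The safeguard holds by construction, since the current point $\theta$ is always the latest answer or a better one. Write $\Delta=f(\theta)-f^\star$. From $J\le\tau/4000$ and $J\le\log_2(2n)\le2\sqrt n$, we obtain
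$$
\bar P\le0.08\,w,\qquad\bar P/w^2\le10^{-5}n .\tag{9}
$$
By Lemma 4.1, $0\le B\le P\le\bar P$ throughout Stage 2.

**Clipped steps of Stage 2.** The point $\bar\theta=\theta+\frac t{t+1}(\theta'-\theta)$ lies on $[\theta,\theta']$ and satisfies
$$\kappa-\bar\theta=\tfrac t{t+1}(G-d).$$
In the feasibility setting, $v(\bar\theta)=0$. In the descent setting, $f(\theta')-f^\star\le E'\le\Delta+\bar P$, so convexity and $M\ge1$ give $v(\bar\theta)\le\bar P\le w/4$.

A clipped step has $v(\kappa)\ge w/2$, hence $\|G-d\|\ge w/4$. It therefore lowers $P$ by at least $w^2/64$. By (9), there are at most $0.001n$ such steps.

**Full steps of Stage 2.** We claim that some iterate has $\Delta\le\varepsilon$ by the end of this stage. Suppose not. Then $P\le\Delta/2$ and $E\le3\Delta/2$ throughout.

The definition of $\xi$ gives $\langle d,\theta-\theta^\star\rangle\ge\Delta-\xi(\theta,d)$, and we have $\xi(\theta,d)+\frac t2\|d\|^2\le P$. With Lemma 2.1(b), it follows that
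$$
\|\theta'-\theta^\star\|^2\le\|\kappa-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-2t(\Delta-P)\le\|\theta-\theta^\star\|^2-t\Delta .
$$
By (2), the stage starts within distance $1$ of $\theta^\star$. It therefore stays within that distance, and $\sum t\Delta\le1$, where the sum runs over its steps.

In particular, $\|d\|\ge\Delta-\bar P>2^{-J}\nu$. So the doubling loop always ends with $m\|d\|\ge\nu$. A full step has $t=m-1\ge m/2$, and Lemma 4.1 gives
$$
\nu^2\le m^2\|d\|^2\le4t(E-E')\le6t\Delta\,\frac{E-E'}E\le6t\Delta\log\frac E{E'} .
$$
The potential $E$ never increases. It starts below $1/n$ by Proposition 2.1, and it stays above $\varepsilon\ge2^{-J}/n$. The logarithms thus total at most $J\log2$. Taking square roots and applying the Cauchy–Schwarz inequality, the number of full steps is at most
$$\frac{\sqrt{6J\log2}}\nu\le0.41\,n .$$
The stage would then have fewer than $n$ steps. This contradiction proves the claim.

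**Potential of Stage 3.** Lemma 2.1(b) implies
$$f(\theta')\le f(y)+\langle G,\kappa-y\rangle-\tfrac12\|G\|^2\qquad(y\in\Theta).$$
Add these inequalities for $y=\theta$ and $y=\theta^\star$, with weights $A$ and $\gamma$:
$$
(A+\gamma)(f(\theta')-f^\star)\le A\Delta+\gamma\langle G,z-\theta^\star\rangle-\tfrac{A+\gamma}2\|G\|^2 .
$$
Since $\gamma^2\le A/2$, the potential $\Psi=A\Delta+\frac12\|z-\theta^\star\|^2$ decreases by at least $\frac A4\|G\|^2$ at each step. Initially $\Delta\le\min\{1,\varepsilon\}$, so $\Psi\le3/2$. Hence $\Delta\le3/(2A)\le3\varepsilon/2$ throughout the stage. As $2^J\le2n$, we have $\varepsilon\le645J^22^{-J}/n$, which proves the first bound.

**The accelerated rate.** Assume $2^J\ge n$. Then $\varepsilon\le2.04\bar P$, and (9) gives $3\varepsilon/2\le w/4$. Thus $v(\theta')\le w/4$ at every step of Stage 3. A clipped step consequently has $\|G\|\ge w/4$ and lowers $\Psi$ by at least $w^2/(64\varepsilon)$. There are at most $96\varepsilon/w^2\le n/2$ such steps.

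Each full step raises $\sqrt A$ by at least $1/4$, because $A\ge1$. The final value of $A$ is therefore at least $n^2/64$, and the error is at most $96/n^2$.

**Number of probes.** The segments searched in Stage 2 have length at most $m\|d\|\le\sqrt{\bar P}$. Every step satisfies $\|\theta'-\theta^\star\|\le\|\kappa-\theta^\star\|$, and $\|z-\theta^\star\|\le\sqrt3$ in Stage 3. All searched segments thus have length $O(1+n\sqrt{\bar P})=O(J)$. Since $v$ is $1$-Lipschitz and $w\ge n^{-3/2}$, each bisection ends after $O(\log2n)$ probes. ∎

### B.8. Proof of Theorem 2.1

The lower bound follows from Proposition 3.2. For the upper bound, the basic scheme suffices when $n<4$. Otherwise, put
$$
n'=\left\lfloor\frac{n-1}3\right\rfloor\ge\frac n6,\qquad\tau'=w(n')^{3/2}\ge\frac\tau{15},\qquad J=\left\lfloor\min\Big\{\frac{\tau'}{4000},\ \log_2(2n')\Big\}\right\rfloor .
$$
If $J=0$, then $\tau$ is bounded by a universal constant, and the basic scheme again suffices. If $J\ge1$, run Algorithm 1 with $n'$ in place of $n$ and apply Proposition 4.1.

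When the minimum is attained by the logarithm, we have $2^J\ge n'$, and the error is $O(1/n^2)$. Otherwise $J=\lfloor\tau'/4000\rfloor$, and the error is $O(J^22^{-J}/n)=O(e^{-c\tau}/n)$ for a universal $c>0$. ∎
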